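# Improved Bounds for the Database Layout Problem with Spare Disk Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The database layout problem asks how to divide database objects among disk drives when reading two objects from one drive incurs seeks as well as transfers. Let $\gamma$ be the largest ratio of seek cost to transfer cost. Aggarwal, Feder, Motwani, Panigrahy, and Zhu gave a $(1+\gamma/2)$-approximation and proved hardness within $\rho\gamma$ for an unspecified $\rho<1$. We give better randomized algorithms, which allow heterogeneous files and disks but need spare capacity. If weighted striping leaves a fixed fraction of every disk free, we beat $1+\gamma/2$ for every $\gamma>0$, and our ratio is $1+\gamma/2-(\pi^2/16-o(1))\gamma^2$ as $\gamma\to0$. With unlimited capacities we obtain $(0.263+o(1))\gamma$ as $\gamma\to\infty$. On $m$ identical disks of unlimited capacity we obtain the sublinear ratio $(1+o(1))\gamma/(2e\ln N)$ as $N=\min\{m,\gamma\}\to\infty$. Assuming the hardness of Unique Games, of which a proof was announced in 2026, both constants $\pi^2/16$ and $1/(2e)$ are optimal.

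## 1 Introduction

A table that is spread over many disks can be read from all of them in parallel. When a query reads two tables together, however, each disk that holds parts of both must keep moving its head between them. A good layout has to weigh one effect against the other. We study this trade-off in the cost model of Agrawal, Chaudhuri, Das, and Narasayya [2], as formalized by Aggarwal, Feder, Motwani, Panigrahy, and Zhu [1].

**Definition 1. [Database Layout Problem]**

INPUT: *Files $u$ of size $r_u\ge0$. Disks $j=1,\dots,m$, each with transfer time $\alpha_j>0$ per block, seek rate $\beta_j\ge0$, and capacity $L_j$. Queries $q=(u,v)$ on two distinct files, with frequencies $\phi_q$.*

OBJECTIVE: *Choose $r_{uj}\ge0$ with $\sum_j r_{uj}=r_u$ and $\sum_u r_{uj}\le L_j$ so as to minimize the cost $\sum_q\phi_qc_q$, where the access time of $q=(u,v)$ is*
$$c_q=\max_j\big[\alpha_j(r_{uj}+r_{vj})+\beta_j\min\{r_{uj},r_{vj}\}\big].$$

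Let $\gamma=\max_j\beta_j/\alpha_j$. The main result of [1] is that minimizing transfer time alone gives a $(1+\gamma/2)$-approximation, and that a ratio of $\rho\gamma$ is NP-hard to achieve for some constant $\rho<1$. This leaves open whether $1+\gamma/2$ can be beaten, and it gives no lower bound when $\gamma\le1/\rho$.

Define the *share* of disk $j$ as $s_j=\alpha_j^{-1}/\sum_i\alpha_i^{-1}$. *Weighted striping* sets $r_{uj}=s_jr_u$. With $R=\sum_ur_u$, the *load factor* of an instance is $\delta=\max_js_jR/L_j$. Thus $\delta<1$ means that weighted striping leaves room on every disk, and unlimited capacities give $\delta=0$. Our results are as follows.

1. If $\delta<1$, then $1+\gamma/2$ can be beaten for every $\gamma>0$, by a margin independent of the numbers of files and disks (Theorem 1). For fixed $\delta<1$ and $\gamma\to0$, the ratio is $1+\gamma/2-(\pi^2/16-o(1))\gamma^2$.
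2. With unlimited capacities and arbitrary disks, the ratio $(0.263+o(1))\gamma$ is achievable as $\gamma\to\infty$ (Theorem 2).
3. With unlimited capacities, the ratio $(1+o(1))\gamma/(2e\ln N)$ is achievable as $N=\min\{\gamma,1/\max_js_j\}\to\infty$ (Theorem 3).
4. Assuming the hardness of Unique Games, the ratio $1+\gamma/2-\pi^2\gamma^2/16$ cannot be achieved, even on two identical disks of unlimited capacity (Theorem 4). So no guarantee $1+c\gamma$ with $c<1/2$ can hold for all $\gamma$. Under the same assumption, the bound in item 3 is asymptotically optimal for identical disks (Theorem 5).

The lower bounds apply to the general problem. We do not improve the upper bound of [1] when $\delta\ge1$.

Section 2 collects properties of an optimal layout. Section 3 improves on striping by perturbing it. Section 4 treats large $\gamma$, where it pays to place files on separate groups of disks. Section 5 proves the lower bounds, and Section 6 discusses earlier work.

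## 2 Properties of an Optimal Layout

Our algorithms are randomized, their ratios refer to expected cost, and they run in polynomial time for each fixed $\gamma>0$. As is customary, we suppress the arbitrarily small error made in solving a convex program.

Choose the unit of time so that $s_j=1/\alpha_j$. For a function $f$ on the disks, write $\langle f\rangle=\sum_js_jf_j$, and let $s(D)$ be the total share of a set $D$ of disks. We describe a layout by its *heights* $a_{uj}=\alpha_jr_{uj}$, which satisfy $\langle a_u\rangle=r_u$. To *stripe $u$ over $D$* is to give it height $r_u/s(D)$ on $D$ and zero elsewhere.

Put $\gamma_j=\beta_j/\alpha_j$, $B=1+\gamma/2$, and $\kappa=\gamma/(2+\gamma)$. If the files of a query have heights $a,a'$ on disk $j$, then that disk takes time
$$a+a'+\gamma_j\min\{a,a'\}\le B\big(a+a'-\kappa|a-a'|\big),\tag{1}$$
with equality when $\gamma_j=\gamma$.

For $q=(u,v)$, let $t_q=r_u+r_v$, $b_q=\min\{r_u,r_v\}$, and $d_q=|r_u-r_v|$. Fix an optimal layout $a^*$, with access times $P_q$ and cost OPT. Averaging over the disks gives $P_q\ge t_q$. In Sections 2–4 we scale the frequencies so that $\sum_q\phi_qt_q=1$, and hence $\mathrm{OPT}\ge1$.

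**Definition 2.** *For $g>0$, disk $j$ is $g$-cheap if $\gamma_j<g$, and $\theta(g)$ is the total share of the $g$-cheap disks. The overlap of $q=(u,v)$ is $\omega_q=\langle\min\{a^*_u,a^*_v\}\rangle$. Let $p^*=\max\{s(D):s(D)\le1/2\}$.*

The approximation scheme for subset sum [9] finds a set with share in $[p^*-\epsilon,1/2]$, in time polynomial in the input length and $1/\epsilon$.

**Lemma 1.** *For every query $q$ and every $g>0$,*
$$\omega_q\le\frac{P_q-t_q}{g}+\frac{\theta(g)P_q}{2}\qquad\text{and}\qquad b_q\le p^*P_q+\omega_q .$$

*Proof.* Averaging the disk times gives $\sum_js_j\gamma_j\min\{a^*_{uj},a^*_{vj}\}\le P_q-t_q$. This bounds the overlap on the disks that are not cheap. On a cheap disk the smaller height is at most $P_q/2$, and the first inequality follows.

Next let $D=\{j:a^*_{uj}\ge a^*_{vj}\}$. Then $r_u\le s(D)P_q+\omega_q$ and $r_v\le(1-s(D))P_q+\omega_q$. One of $s(D)$ and $1-s(D)$ is at most $p^*$. □

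The next lemma shows that when seeks are expensive, a small access time forces a negative correlation between the two files. Put $\rho_q=b_q/P_q$, and note that $\rho_q\le1/2$.

**Lemma 2.** *Let $g>0$ and $0<\nu\le1$. There are unit vectors $V_u$ such that every query $q=(u,v)$ with $b_q>0$ satisfies*
$$V_u\cdot V_v\le-\frac{\rho'_q}{1-(1-\nu)\rho'_q}+\frac{2}{\nu g\rho_q},\qquad\text{where }\rho'_q=\max\{\rho_q-2\theta(g),0\}.$$

*Proof.* We use the inner product $\langle ff'\rangle$ and consider only files of positive size. Let $a'_u$ be $a^*_u$ with its entries on the $g$-cheap disks set to zero. Put
$$r'_u=\langle a'_u\rangle,\qquad n_u^2=\langle (a^*_u)^2\rangle-(1-\nu)(r'_u)^2.$$
Then $n_u^2\ge\langle(a'_u-r'_u)^2\rangle$ and $n_u^2\ge\nu r_u^2$. Extend $(a'_u-r'_u)/n_u$ to a unit vector $V_u$ using a new coordinate private to $u$. For $u\ne v$,
$$V_u\cdot V_v=\frac{\langle a'_ua'_v\rangle-r'_ur'_v}{n_un_v}.$$

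On a disk that is not cheap, the smaller height is at most $P_q/g$. So $\langle a'_ua'_v\rangle\le P_qt_q/g$, and the positive term is at most $P_qt_q/(\nu gr_ur_v)\le2/(\nu g\rho_q)$.

All heights of $u$ are at most $P_q$, so $r_u-r'_u\le\theta(g)P_q$ and $\langle(a^*_u)^2\rangle\le P_qr_u$. Let $\chi=(r'_u)^2/\langle(a^*_u)^2\rangle$. Since $(r'_u)^2\ge r_u^2-2r_u(r_u-r'_u)$, we have $\chi\ge\rho'_q$. Therefore
$$\frac{(r'_u)^2}{n_u^2}=\frac{\chi}{1-(1-\nu)\chi}\ge\frac{\rho'_q}{1-(1-\nu)\rho'_q}.$$
The same holds for $v$, which bounds the negative term. □

## 3 Algorithms for Disks with Spare Capacity

In this section we assume $\delta<1$ and put $\sigma=(1-\delta)/2$. Any layout with $a_{uj}\le(1+2\sigma)r_u$ respects the capacities, because $\delta(2-\delta)\le1$. Write
$$\mathrm{OPT}=1+\epsilon,\qquad\Delta=\sum_q\phi_qd_q,\qquad\theta=\theta(\gamma/2).$$

If one of $\epsilon,\Delta,\theta$ is large, a form of striping already beats the ratio $B$. Otherwise we split the disks into two groups and shift each file toward one of them.

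The shifts come from the following convex program, which has parameters $\epsilon_0>0$ and $0<\eta\le1/10$. Its variables are scalars $\zeta_u,e_q\ge0$ and the Gram matrix of vectors $Z_u$.
$$\begin{aligned}
&\zeta_u\le2r_u,\qquad \zeta_u^2\le\|Z_u\|^2 &&\forall\,u,\\
&\|Z_u+Z_v\|^2\le t_qe_q,\qquad|\zeta_u-\zeta_v|\le2e_q&&\forall\,q=(u,v),\\
&\sum_q\phi_qe_q\le\epsilon_0,\qquad\sum_q\phi_q\min\{t_q,2\zeta_u,2\zeta_v\}\ge1-\eta .
\end{aligned}\tag{2}$$

**Lemma 3.** *Suppose that $\epsilon\le\epsilon_0\le\eta\kappa/12$, $\Delta\le\eta/2$, and $\theta\le\eta/4$. Then (2) is feasible and $2p^*\ge1-\eta$.*

*Proof.* Lemma 1 gives $2\sum_q\phi_q\omega_q\le4\epsilon/\gamma+\theta(1+\epsilon)$. As $2+4/\gamma=2/\kappa$, we obtain
$$\Delta+2\epsilon+2\sum_q\phi_q\omega_q\le\frac{3\eta}4+\frac{3\epsilon}\kappa\le\eta.\tag{3}$$

Take $Z_u=a^*_u-r_u$ with the inner product $\langle ff'\rangle$, and let $\zeta_u=\langle|Z_u|\rangle$ and $e_q=P_q-t_q$. The first line of (2) is immediate, and $\sum_q\phi_qe_q=\epsilon$.

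The function $Y=Z_u+Z_v$ has mean zero and takes values in $[-t_q,e_q]$. Expanding $\langle(Y+t_q)(e_q-Y)\rangle\ge0$ gives $\langle Y^2\rangle\le t_qe_q$. Also,
$$|\zeta_u-\zeta_v|\le\langle|Y|\rangle=2\langle\max\{Y,0\}\rangle\le2e_q.$$

For the last constraint, note that
$$\zeta_u+\zeta_v\ge\langle|a^*_u-a^*_v|\rangle-d_q=t_q-2\omega_q-d_q .$$
So $2\min\{\zeta_u,\zeta_v\}\ge t_q-2\omega_q-d_q-2e_q$, and the constraint follows from (3).

Finally, summing the second inequality of Lemma 1 gives $(1-\Delta)/2\le p^*(1+\epsilon)+\sum_q\phi_q\omega_q$. With $p^*\le1/2$ and (3), this yields $2p^*\ge1-\eta$. □

Given a solution of (2), draw a standard Gaussian vector $G$ and set $z_u=\zeta_u\operatorname{sign}(G\cdot Z_u)$. Define
$$W=\Big(\frac2\pi+\sqrt\eta\Big)\sqrt{\epsilon_0}+3\epsilon_0 .$$

**Lemma 4.** *We have $\mathbb E\sum_q\phi_q|z_u+z_v|\le W$ and $\mathbb E\sum_q\phi_q|z_u-z_v|\ge1-\eta-W$.*

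*Proof.* Let $\mu_q=2\min\{\zeta_u,\zeta_v\}$. Let $\psi$ be the angle between $Z_u$ and $-Z_v$, taken to be zero if either vector vanishes, and put $y=\sin(\psi/2)$. Then
$$\mu_q^2y^2\le4\|Z_u\|\|Z_v\|y^2\le\|Z_u+Z_v\|^2\le t_qe_q.$$
For nonzero vectors the two signs agree with probability $\psi/\pi=\frac2\pi\arcsin y\le\frac2\pi y+\frac12y^2$. Hence
$$\mathbb E|z_u+z_v|=|\zeta_u-\zeta_v|+\mu_q\frac\psi\pi\le2e_q+\frac2\pi\sqrt{t_qe_q}+\frac12\mu_qy^2 .$$

If $\mu_q\ge t_q/2$, then $\mu_qy^2\le2e_q$. For the other queries we use $\mu_qy^2\le\sqrt{t_qe_q}$. By the last constraint of (2), the sum of $\phi_qt_q$ over those queries is at most $2\eta$. The Cauchy–Schwarz inequality now bounds the total by
$$3\epsilon_0+\frac2\pi\sqrt{\epsilon_0}+\frac12\sqrt{2\eta\epsilon_0}\le W.$$
The second claim follows from $|z_u-z_v|+|z_u+z_v|\ge\zeta_u+\zeta_v\ge\mu_q$. □

**Lemma 5.** *If $\epsilon_0\le\eta\kappa/12$ and $(1+\kappa)W\le(1-7\eta)\kappa$, then there is an algorithm with ratio*
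$$B\cdot\max\Big\{\frac1{1+\epsilon_0},\ 1-\frac{\sigma\kappa\eta}4\Big\}.$$

*Proof.* The algorithm returns the cheapest of the following three layouts. It omits the third if (2) is infeasible.

The first is weighted striping. By (1) it costs at most $B(1-\kappa\Delta)$, which suffices if $\epsilon>\epsilon_0$ or $\Delta>\sigma\eta$.

The second gives file $u$ height $r_u(1+\sigma\kappa(1-\theta))$ on the $(\gamma/2)$-cheap disks and $r_u(1-\sigma\kappa\theta)$ on the others. These heights average to $r_u$. Since $1+\gamma/4=B(1-\kappa/2)$ and $\sigma\le1/2$, a cheap disk takes time at most
$$B(1-\kappa/2)(1+\sigma\kappa(1-\theta))t_q\le B(1-\sigma\kappa\theta)t_q.$$
The other disks obey the same final bound. This layout suffices if $\theta>\eta/4$.

In the remaining case Lemma 3 applies. We find a set $D$ with share $p\in[1/2-\eta,1/2]$ and put $\lambda=p/(1-p)$, so that $1-4\eta\le\lambda\le1$. The third layout is
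$$a_{uj}=\begin{cases}r_u+\sigma z_u,&j\in D,\\ r_u-\lambda\sigma z_u,&j\notin D.\end{cases}$$
These heights average to $r_u$, and they lie in $[0,(1+2\sigma)r_u]$ because $|z_u|\le2r_u$. By (1),
$$c_q/B\le t_q+\sigma|z_u+z_v|-\kappa\lambda\sigma|z_u-z_v|+\kappa d_q .$$
By Lemma 4, the expected cost divided by $B$ is at most
$$1+\sigma(1+\kappa)W-\sigma\kappa(1-5\eta)+\kappa\Delta\le1-\sigma\kappa\eta.\qquad\square$$

**Theorem 1.** *For every $\gamma>0$, instances with load factor $\delta<1$ can be approximated within*
$$\Big(1+\frac\gamma2\Big)\Big(1-\frac{1-\delta}{121}\Big(\frac{\gamma}{2+\gamma}\Big)^2\Big).$$
*For fixed $\delta<1$ and $\gamma\to0$, they can be approximated within $1+\gamma/2-(\pi^2/16-o(1))\gamma^2$.*

*Proof.* For the first claim, take $\eta=1/10$ and $\epsilon_0=\kappa^2/120$. Then $W\le0.12\kappa$, so Lemma 5 applies. Both terms of its maximum are at most $1-(1-\delta)\kappa^2/121$.

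For the second claim, take $\eta=\sqrt\gamma$ and $\epsilon_0=(\pi\kappa/2)^2(1-\gamma^{1/5})$. Then $\epsilon_0=o(\eta\kappa)$, and
$$(1+\kappa)W/\kappa=1-\gamma^{1/5}/2+O(\gamma^{1/4}).$$
So for small $\gamma$, Lemma 5 applies and gives the ratio $B/(1+\epsilon_0)$. Finally, $\epsilon_0=(1-o(1))\pi^2\gamma^2/16$. □

## 4 Algorithms for Large Seek Rates

When $\gamma$ is large, we can afford a substantial increase in transfer time in return for fewer seeks. Both algorithms of this section first minimize
$$\sum_{q=(u,v)}\phi_qb_q\,\Psi(V_u\cdot V_v)\tag{4}$$
over unit vectors, for a convex increasing function $\Psi$. This is a convex program in the Gram matrix. They then color the files and stripe each color class over its own group of disks. Queries with $b_q=0$ incur no seeks, so we omit them when estimating seek time.

**Theorem 2.** *With unlimited capacities and arbitrary disks, the problem can be approximated within $(c+o(1))\gamma$ as $\gamma\to\infty$, where $c=(\pi+2)^2/(32\pi)<0.263$.*

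*Proof.* Let $g=\sqrt\gamma$. If $\theta(g)\ge\gamma^{-1/4}$, stripe every file over the $g$-cheap disks. This costs at most $\gamma^{1/4}(1+g/2)=o(\gamma)$.

Otherwise, compute a set $D$ with share $p\in[p^*-1/\gamma,1/2]$. Lemma 1 gives $\rho_q\le p+o(1)$, uniformly in $q$. If $p<1/4$, weighted striping suffices, since it has
$$c_q\le t_q+\gamma b_q\le(1/4+o(1))\gamma P_q.$$

Now suppose $p\ge1/4$. Solve (4) with $\Psi(x)=\frac12+\max\{x/\pi,x/2\}$. Cut the vectors with a random hyperplane, and stripe one side over $D$ and the other over its complement. The total transfer time is at most 4.

Two vectors with inner product $x$ fall on the same side with probability $\frac12+\frac1\pi\arcsin x\le\Psi(x)$, and the two sides are equally likely. So the expected seek time is at most the value of (4) multiplied by
$$\frac\gamma2\Big(\frac1p+\frac1{1-p}\Big)=\frac\gamma{2p(1-p)}.$$

To bound (4), use the vectors of Lemma 2 with $\nu=\gamma^{-1/4}$, and put $w=\rho_q/(1-\rho_q)$. Since $\Psi$ is increasing and Lipschitz, and $\theta(g)$, $\nu$, and $1/(\nu g)$ all tend to zero,
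$$b_q\Psi(V_u\cdot V_v)\le P_q\big(\rho_q\Psi(-w)+o(1)\big).$$
We also have $p(1-p)\ge3/16$ and $\rho_q(1-\rho_q)\le p(1-p)+o(1)$. Therefore
$$\frac{\rho_q\Psi(-w)+o(1)}{2p(1-p)}\le\frac{\Psi(-w)}{2(1-\rho_q)}+o(1)=\frac{(1+w)(\pi/2-w)}{2\pi}+o(1)\le c+o(1).$$
Summing over the queries completes the proof. □

If no single disk has a large share, more colors give a sublinear ratio. We need one Gaussian estimate. For a large integer $k$, choose $\tau>0$ so that a standard Gaussian exceeds $\tau$ with probability $1/k$. Then $\tau^2=(2+o(1))\ln k\le k$. Define
$$\Psi_k(x)=\begin{cases}e^{\tau^2x},&x\le0,\\1+kx,&x\ge0.\end{cases}$$
This function is convex, increasing, and $k$-Lipschitz.

**Lemma 6.** *Standard Gaussians $X,Y$ with correlation $x$ satisfy $\Pr[X\ge\tau,\,Y\ge\tau]\le\Psi_k(x)/k^2$.*

*Proof.* The case $x=-1$ is trivial. Let $-1<x\le0$, and let $\bar\Phi$ be the Gaussian tail function. Given any value $X\ge\tau$, the probability that $Y\ge\tau$ is
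$$\bar\Phi\Big(\frac{\tau-xX}{\sqrt{1-x^2}}\Big)\le\bar\Phi(\tau+|x|\tau)\le e^{-|x|\tau^2}\bar\Phi(\tau).$$
On $[0,1]$ the joint probability is convex in $x$, since its Hermite expansion is a power series with nonnegative coefficients. Its values at 0 and 1 are $1/k^2$ and $1/k$, which gives the bound. □

**Theorem 3.** *Let $N=\min\{\gamma,1/\max_js_j\}$. With unlimited capacities, the problem can be approximated within*
$$(1+o(1))\frac{\gamma}{2e\ln N}\qquad\text{as }N\to\infty .$$
*For a fixed load factor $\delta<1$, the same bound multiplied by $1/(1-\delta)$ holds if all the ratios $\beta_j/\alpha_j$ are equal.*

*Proof.* Put $\ell=\ln N$ and $g=\gamma/\ell^4$. Under our hypotheses, $\theta(g)\ge\ell^{-2}$ is possible only with unlimited capacities. In that case, striping over the $g$-cheap disks costs at most $\ell^2(1+g/2)=O(\gamma/\ell^2)$. So assume $\theta(g)<\ell^{-2}$, and set
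$$k=\lfloor N/\ell^6\rfloor,\qquad H=\lceil\ell^2\rceil,\qquad C=kH.$$

*The program.* Solve (4) with $\Psi=\Psi_k$. Since $ye^{-\tau^2y}\le1/(e\tau^2)$ for all $y\ge0$, the vectors of Lemma 2 with $\nu=1$ satisfy
$$\rho_q\Psi_k(V_u\cdot V_v)\le\rho_qe^{-\tau^2(\rho_q-2\theta(g))}+\frac{2k}g\le\frac{e^{2\tau^2/\ell^2}}{e\tau^2}+\frac2{\ell^2}=\frac{1+o(1)}{2e\ell}.$$
The value of (4) is therefore at most $(1+o(1))\mathrm{OPT}/(2e\ell)$.

*The coloring.* Draw independent standard Gaussian vectors $G_1,\dots,G_C$. File $u$ *accepts* color $i$ if $G_i\cdot V_u\ge\tau$. Each file independently picks a uniformly random accepted color. A file accepts no color with probability at most $e^{-H}$, and it is then colored arbitrarily.

Condition on both $u$ and $v$ accepting $i$. The numbers $n_u,n_v$ of colors that they accept are each distributed as $n=1+\mathrm{Bin}(C-1,1/k)$. Both files pick $i$ with probability
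$$\mathbb E\frac1{n_un_v}\le\mathbb E\frac1{n^2}\le\mathbb E\Big[\frac1{n(n+1)}+\frac3{n(n+1)(n+2)}\Big]\le\frac1{H^2}+\frac3{H^3}.$$
Summing over the colors and using Lemma 6,
$$\Pr[u,v\text{ get the same color}]\le\Big(1+\frac3H\Big)\frac{\Psi_k(V_u\cdot V_v)}C+2e^{-H}.\tag{5}$$

*The layout.* Let $R_i$ be the total size of color class $i$. For each color in turn, assign unused disks to it until their share reaches
$$\max\Big\{\frac{\delta R_i}R,\ \frac{1-\delta-C/N}C\Big\}.$$
These targets sum to at most $1-C/N$, and each is exceeded by at most $1/N$. So the disks do not run out. Stripe every class over its group. If $\delta>0$, disk $j$ receives at most $s_jR/\delta\le L_j$ blocks, so the layout is feasible.

As $C/N\to0$, every height of file $u$ is at most $(1+o(1))Cr_u/(1-\delta)$. By (5), the expected cost is at most
$$\frac{1+o(1)}{1-\delta}\Big(C+\gamma\sum_q\phi_qb_q\Psi_k(V_u\cdot V_v)+\gamma Ce^{-H}\Big).$$
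The first and last terms are $o(\gamma/\ell)$, and $\mathrm{OPT}\ge1$. The middle term gives the claimed ratio. □

Some condition on capacities is necessary here. One can make $N=\gamma$ by adding disks of capacity zero, without affecting the linear lower bound of [1].

## 5 Hardness of Approximation

We now show that the constants $\pi^2/16$ and $1/(2e)$ cannot be improved.

A *unique game* over the alphabet $[A]$ is a distribution on constraints $(w,y,\varpi)$. Here $w$ and $y$ lie on opposite sides of a bipartite graph, and $\varpi$ is a permutation of $[A]$. A labeling satisfies the constraint if $\varpi$ maps the label of $y$ to the label of $w$. We use the following statement.

**(UG)** *For every $\epsilon>0$ there is an $A$ for which it is NP-hard to distinguish unique games of value at least $1-\epsilon$ from those of value at most $\epsilon$.*

This is Khot's conjecture [11], and a proof is given in the recent preprint [14]. We list it as a hypothesis wherever it is needed. The resulting bounds also apply to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

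Let $\Gamma_\rho(a,a')=\Pr[X\le\Phi^{-1}(a),\,Y\le\Phi^{-1}(a')]$, where $X,Y$ are standard Gaussians with correlation $\rho$ and $\Phi$ is their distribution function.

Let $T$ be a symmetric stochastic $K\times K$ matrix whose nontrivial eigenvalues have largest absolute value $\rho<1$. Dinur, Mossel, and Regev [5, Theorem 3.1] prove that for every $\epsilon>0$ there are $d$ and $\iota>0$ with the following property. If $F,F':[K]^A\to[0,1]$ and every degree-$d$ influence of $F$ is below $\iota$, then
$$\Gamma_{-\rho}(\mathbb EF,\mathbb EF')-\epsilon\le\mathbb E[F\cdot T^{\otimes A}F']\le\Gamma_\rho(\mathbb EF,\mathbb EF')+\epsilon.\tag{6}$$
Degree-$d$ influences are convex in $F$. For a $[0,1]$-valued function, each is at most 1 and their sum is at most $d$.

The next lemma is the reduction of Khot, Kindler, Mossel, and O'Donnell [12], in the form that we need.

**Lemma 7.** *Assume (UG). Fix such a matrix $T$ with rational entries, and fix $\eta>0$. Consider distributions on pairs of vertices $(u,v)$, given as mixtures of symmetric distributions indexed by $w$, with $\Pr[u=v]\le\eta$. It is NP-hard to distinguish the following cases.*

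*Yes: some $K$-coloring gives $u$ and $v$ the same color with probability at most $\operatorname{tr}(T)/K+\eta$.*

*No: for all $[0,1]$-valued functions $f,f'$ on the vertices, writing $f_w=\mathbb E[f(u)\mid w]$,*
$$\mathbb E_w\Gamma_{-\rho}(f_w,f'_w)-\eta\le\mathbb E[f(u)f'(v)]\le\mathbb E_w\Gamma_\rho(f_w,f'_w)+\eta .$$

*Proof.* Take $d,\iota$ from (6) with error $\eta/2$, and apply (UG) with $\epsilon=\min\{\eta/2,\eta\iota^2/(8d)\}$. The vertices are the pairs $(y,x)$ with $x\in[K]^A$, each in $\lceil1/\eta\rceil$ copies.

To draw a pair, draw $w$ from its marginal and then two independent constraints $(w,y,\varpi)$ and $(w,y',\varpi')$. Draw $x$ uniformly, and obtain $x'$ from $x$ by one step of $T^{\otimes A}$. Output independent random copies of $(y,x\circ\varpi)$ and $(y',x'\circ\varpi')$. The copies ensure that $\Pr[u=v]\le\eta$.

Given a labeling of value at least $1-\epsilon$, color $(y,x)$ by the coordinate of $x$ at the label of $y$. When both constraints hold, the two colors form one step of $T$ from a uniform start. This proves the Yes case.

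For the No case, let $f^y(x)$ be the average of $f$ over the copies of $(y,x)$. Put $F_w(x)=\mathbb E[f^y(x\circ\varpi)\mid w]$, and define $F'_w$ from $f'$ in the same way. Then $\mathbb EF_w=f_w$ and
$$\mathbb E[f(u)f'(v)\mid w]=\mathbb E[F_w\cdot T^{\otimes A}F'_w].$$

Call $w$ *bad* if some coordinate $i$ has degree-$d$ influence at least $\iota$ on $F_w$, and label $w$ by $i$. By convexity, for at least an $\iota/2$ fraction of the constraints at $w$, the coordinate $\varpi^{-1}(i)$ has influence at least $\iota/2$ on $f^y$. Each $f^y$ has at most $2d/\iota$ coordinates that influential, and we label $y$ by a random one if any exists.

The expected value of this labeling is at least $\Pr[w\text{ bad}]\,\iota^2/(4d)$. Hence $\Pr[w\text{ bad}]\le\eta/2$. Applying (6) to the other $w$ proves the claim. □

We turn such a distribution into a layout instance. The vertices become files of size 1, and the pairs become queries with their probabilities as frequencies. The disks are identical, with $\alpha_j=1$, $\beta_j=\gamma$, and unlimited capacity. We keep the pairs with $u=v$ in the analysis. Deleting them changes the cost of any layout by at most $(2+\gamma)\eta$, and $\eta$ will be arbitrarily small.

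**Theorem 4.** *Assume (UG). For every rational $\gamma>0$, even on two identical disks of unlimited capacity, it is NP-hard to achieve any ratio smaller than*
$$\frac{1+\gamma/2}{1+(1+\gamma)\sin^2\frac{\pi\gamma}{4+4\gamma}} .$$
*This quantity is larger than both $1$ and $1+\gamma/2-\pi^2\gamma^2/16$.*

*Proof.* Let $\psi_0=\pi\gamma/(2+2\gamma)$, so that $\psi_0/(\pi-\psi_0)=\kappa$. Choose $\psi\in(\psi_0,\pi/2)$ with $\rho=\cos\psi$ rational. Apply Lemma 7 with $K=2$ and off-diagonal entries $(1+\rho)/2$.

In the Yes case, place each color class on its own disk. A query takes time 1 if its files have different colors and $2+\gamma$ otherwise. The cost is at most $1+(1+\gamma)(\sin^2(\psi/2)+\eta)$.

In the No case, take any layout and put $z_u=2r_{u1}-1\in[-1,1]$. By (1),
$$c_q=B\Big(1+\tfrac12|z_u+z_v|-\tfrac\kappa2|z_u-z_v|\Big).$$
For $x\in[0,1]$ let $z^x_u=\operatorname{sign}(z_u)\mathbf 1[|z_u|>x]$. Then $|z_u\pm z_v|=\int_0^1|z^x_u\pm z^x_v|\,dx$. So it suffices to bound the cost when every $z_u$ lies in $\{-1,0,1\}$.

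Let $f,f'$ be the indicators of $z=1$ and $z=-1$, and put $J_a(\psi)=a-\Gamma_{\cos\psi}(a,a)$. Since $\rho\ge0$, the Gaussian noise operator is positive semidefinite, and so $2\Gamma_\rho(a,a')\le\Gamma_\rho(a,a)+\Gamma_\rho(a',a')$. Lemma 7 now gives
$$\begin{aligned}
\tfrac12\mathbb E|z_u+z_v|&=\mathbb E[f(u)+f'(u)-2f(u)f'(v)]\\
&\ge\mathbb E_w[J_{f_w}(\psi)+J_{f'_w}(\psi)]-2\eta,\\
\tfrac12\mathbb E|z_u-z_v|&=\mathbb E[f(u)+f'(u)-f(u)f(v)-f'(u)f'(v)]\\
&\le\mathbb E_w[J_{f_w}(\pi-\psi)+J_{f'_w}(\pi-\psi)]+2\eta .
\end{aligned}$$

The derivative of $\Gamma_\rho$ in $\rho$ is the bivariate Gaussian density. Thus, for $0<a<1$,
$$J_a(\psi)=\frac1{2\pi}\int_0^\psi\exp\Big(-\frac{\Phi^{-1}(a)^2}{1+\cos x}\Big)dx .$$
The integrand is nonincreasing on $[0,\pi)$, so
$$J_a(\psi)\ge\frac{\psi}{\pi-\psi}J_a(\pi-\psi)\ge\kappa J_a(\pi-\psi).$$
For $a\in\{0,1\}$ both sides vanish. Hence every layout costs at least $B(1-4\eta)$. Letting $\psi\to\psi_0$ and $\eta\to0$ gives the stated gap.

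The gap exceeds 1 because $\sin^2(\psi_0/2)<\psi_0/\pi$ for $0<\psi_0<\pi/2$. The other comparison follows from $1/(1+x)>1-x$, $\sin x\le x$, and $B\le1+\gamma$. □

For many disks we need a lower bound on the seek time of a fractional layout. It is shown in [1] that files can be made integral without increasing the seek time. The following variant also keeps track of the transfer time.

**Lemma 8.** *Given a layout of unit files, there are jointly distributed nonempty sets $S_u$ of disks such that, for all $u$ and $v$,*
$$\mathbb E\frac1{|S_u|}=\max_jr_{uj}\qquad\text{and}\qquad\mathbb E\frac{|S_u\cap S_v|}{|S_u||S_v|}\le\max_j\min\{r_{uj},r_{vj}\}.$$

*Proof.* Let $h_u=\max_jr_{uj}$. The function $M_u(x)=\sum_j\min\{r_{uj},x\}$ is an increasing bijection from $[0,h_u]$ to $[0,1]$, with slope $|\{j:r_{uj}>x\}|$. Draw one uniform $\xi\in(0,1)$ for all files. Put $x_u=M_u^{-1}(\xi)$ and $S_u=\{j:r_{uj}>x_u\}$. A change of variables gives
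$$\mathbb E\big[\mathbf 1[x_u<x]/|S_u|\big]=x\qquad\text{for }0\le x\le h_u.\tag{7}$$
Taking $x=h_u$ proves the first claim.

For the second, let $x=\max_j\min\{r_{uj},r_{vj}\}$, and assume by symmetry that $M_u(x)\ge M_v(x)$. If $S_u$ meets $S_v$, then $\min\{x_u,x_v\}<x$. This implies $\xi<M_u(x)$, that is, $x_u<x$. Thus
$$\frac{|S_u\cap S_v|}{|S_u||S_v|}\le\frac{\mathbf 1[x_u<x]}{|S_u|},$$
and (7) completes the proof. □

**Theorem 5.** *Assume (UG). For fixed $m$ and rational $\gamma$, let $N=\min\{m,\gamma\}$. On $m$ identical disks of unlimited capacity, it is NP-hard to approximate the problem within $(1-o(1))\gamma/(2e\ln N)$, where the $o(1)$ term tends to zero as $N\to\infty$.*

*Proof.* Let $K=\lceil2\ln N\rceil+2$, and let $T$ move to a uniformly random different state. Then $\operatorname{tr}T=0$ and $\rho=1/(K-1)$. Put $\Lambda=N\ln N$, and apply Lemma 7 with $\eta\le1/(\gamma m\Lambda^3)$.

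In the Yes case, stripe each color class over $\lfloor m/K\rfloor$ disks of its own. The cost is at most
$$\frac{1+(1+\gamma)\eta}{\lfloor m/K\rfloor}=(1+o(1))\frac{2\ln N}m.$$

It remains to show that in the No case every layout costs at least $(1-o(1))\gamma/(em)$. We may assume that the cost is at most $\gamma/m$. Then $\mathbb E\max_jr_{uj}\le\gamma/m$, where $u$ is the first file of a random query.

Take the sets of Lemma 8, and call $u$ *wide* if $|S_u|\ge m/\Lambda$. If $N=m$, every file is wide. If $N=\gamma$, Markov's inequality shows that $u$ is wide with probability at least $1-1/\ln N$. For each disk $j$, define
$$f_j(u)=\frac{m}{\Lambda|S_u|}\,\mathbf 1[j\in S_u\text{ and }u\text{ is wide}]\in[0,1].$$
The mean of $f_j(u)$ over the sets, over $u$, and over a uniform $j$ is at least $(1-1/\ln N)/\Lambda$.

Borell's reverse hypercontractive inequality [4] gives $\Gamma_{-\rho}(a,a)\ge a^{2/(1-\rho)}$ for $0\le a\le1$. Here $2/(1-\rho)=2+2/(K-2)\le2+1/\ln N$. Applying Lemma 8, then Lemma 7 to each $f_j$, and then Jensen's inequality, we obtain
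$$\begin{aligned}
\mathbb E\max_j\min\{r_{uj},r_{vj}\}&\ge\frac{\Lambda^2}{m^2}\sum_j\mathbb E[f_j(u)f_j(v)]\\
&\ge\frac{\Lambda^2}m\Big[\Big(\frac{1-1/\ln N}\Lambda\Big)^{2+1/\ln N}-\eta\Big]=\frac{1-o(1)}{em}.
\end{aligned}$$
The last step uses $\Lambda^{1/\ln N}\to e$. The cost is at least $\gamma$ times the left-hand side, and comparing the two cases proves the theorem. □

## 6 Related Work

The cost model and the first heuristics for it are due to Agrawal et al. [2]. The only earlier approximation analysis that we know of is that of Aggarwal et al. [1]. We take from it the role of weighted striping and the connection between seek time and graph coloring.

Later results on Max-3-Cut can be substituted into the reduction of [1] to make its constant explicit. The result of Austrin, O'Donnell, Tan, and Wright [3] gives hardness within any factor below $\gamma/17$. Under (UG), Heilman's result [8] for correlation $-1/2$ gives $0.163\gamma$. These bounds use three disks and are vacuous for $\gamma\le6$, but for large $\gamma$ and few disks they are stronger than ours. Under (UG), they and Theorem 2 place the asymptotic coefficient for unlimited capacities between $0.163$ and $0.263$.

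Our rounding procedures adapt known ones. Hyperplane rounding is due to Goemans and Williamson [7], and it is the source of the factor $2/\pi$ in Lemma 4. Coloring with many Gaussian vectors goes back to Frieze and Jerrum [6] and to Karger, Motwani, and Sudan [10]. The quantity $|z_u+z_v|$ and its decomposition into $\{-1,0,1\}$-valued solutions appear in Trevisan's work on Max-Cut [15]. The reduction in Lemma 7 is from [12], and inequality (6) builds on the invariance principle of Mossel, O'Donnell, and Oleszkiewicz [13].

What is new here is the construction of the relaxations from fractional layouts on heterogeneous disks, and the matching analysis of the combined access time. Whether $1+\gamma/2$ can be beaten under arbitrary capacities remains open.

## References

1. G. Aggarwal, T. Feder, R. Motwani, R. Panigrahy, and A. Zhu. Algorithms for the Database Layout Problem. In *Proceedings of ICDT*, 2005.
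2. S. Agrawal, S. Chaudhuri, A. Das, and V. Narasayya. Automating Layout of Relational Databases. In *Proceedings of ICDE*, 2003, pp. 607–618.
3. P. Austrin, R. O'Donnell, L.-Y. Tan, and J. Wright. New NP-Hardness Results for 3-Coloring and 2-to-1 Label Cover. *ACM Transactions on Computation Theory*, 2014.
4. C. Borell. Positivity Improving Operators and Hypercontractivity. *Mathematische Zeitschrift*, 180 (1982).
5. I. Dinur, E. Mossel, and O. Regev. Conditional Hardness for Approximate Coloring. *SIAM Journal on Computing*, 39 (2009). Theorem numbering follows arXiv:cs/0504062.
6. A. Frieze and M. Jerrum. Improved Approximation Algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18 (1997).
7. M. Goemans and D. Williamson. Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming. *Journal of the ACM*, 42 (1995).
8. S. Heilman. Sharp Hardness for MAX-3-CUT and Quantum MAX-CUT. arXiv:2608.00333, 2026.
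9. O. Ibarra and C. Kim. Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems. *Journal of the ACM*, 22 (1975).
10. D. Karger, R. Motwani, and M. Sudan. Approximate Graph Coloring by Semidefinite Programming. *Journal of the ACM*, 45 (1998).
11. S. Khot. On the Power of Unique 2-Prover 1-Round Games. In *Proceedings of STOC*, 2002.
12. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs? *SIAM Journal on Computing*, 37 (2007).
13. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise Stability of Functions with Low Influences: Invariance and Optimality. *Annals of Mathematics*, 171 (2010).
14. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
15. L. Trevisan. Max Cut and the Smallest Eigenvalue. *SIAM Journal on Computing*, 41 (2012).
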